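\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\Sub}{Sub}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\Var}{Var}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\wstar}{w^{\ast}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\DD}{\mathsf{D}}
\newcommand{\eps}{\varepsilon}

\title{\bf Bounded Regret and Optimal Sample Complexity\\ for Inverse Reinforcement Learning}
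\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An expert maximizes a fixed, unknown linear reward on $\R^d$ in a sequence of stochastic decision
processes. A learner who knows each process chooses a policy for it and then sees one trajectory of
the expert. Without chance moves this is online inverse linear optimization, for which Gupta et al.\
recently attained the optimal regret $O(\sqrt d)$ in polynomial time. With chance moves, the best
earlier bound we know of is $O(\sqrt T)$. We give a polynomial-time learner with expected regret
$O(\sqrt d\log d)$, whatever the number of rounds, the length of the trajectories, and the numbers
of states and actions. This is optimal up to the logarithm. For independent demonstrations we remove
the logarithm: $n$ trajectories give expected suboptimality $O(\sqrt d/n)$. This is minimax optimal
for $n\ge d$ and improves the classical $1/\sqrt n$ rate of apprenticeship learning.
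\end{abstract}

\section{Introduction}\label{sec:intro}

A junior officer learns to route a cargo ship by sailing with an experienced captain. The two have
the same charts and the same forecasts. What the officer lacks is the captain's rate of exchange
between fuel, delay and wear. Before each voyage the officer writes down a plan that says what to do
in every weather. Then the captain sails, and the officer sees the decisions taken in the weather
that happened to come. A voyage that burns much fuel may mean that the captain cares little about
fuel, or only that the wind was bad. We ask how much the officer's plans must lose, over a whole
career, when they are judged by the captain's standard.

We model a voyage by a finite \emph{decision process} of some length $H$. In step $k=1,\dots,H$,
chance draws a state $s_k$ from a distribution determined by the history, and the agent picks an
action $a_k$. Each trajectory $\tau=(s_1,a_1,\dots,s_H,a_H)$ has a feature vector $\phi(\tau)$ in
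the Euclidean unit ball $\Ball\subset\R^d$. A policy $\pi$ may be randomized and may depend on the
history, and its \emph{feature expectation} is $x(\pi):=\E_\pi\phi(\tau)$. The main example is a
Markov decision process (MDP) whose features add up along the trajectory.

\smallskip
\noindent\textit{Online inverse reinforcement learning.} A vector $\wstar\in\Ball$ is fixed and
hidden. In round $t=1,2,\dots$:
\begin{enumerate}
\itemsep0pt
\item an adaptive adversary reveals a decision process, with its dynamics and its features;
\item the learner chooses a policy $\hat\pi_t$;
\item the expert chooses any policy $\pi_t$ that maximizes $\ip{\wstar}{x(\pi)}$, and the learner
sees one trajectory drawn from $\pi_t$.
\end{enumerate}
No reward is ever observed. The regret is
\[
 \Reg_T:=\sum_{t\le T}\Bigl(\max_\pi\ip{\wstar}{x(\pi)}-\ip{\wstar}{x(\hat\pi_t)}\Bigr),
\]
with each maximum taken in the process of round $t$. We will also allow experts that are not
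optimal, and we write $\Sub_T$ for the same sum with $\pi_t$ in place of $\hat\pi_t$.

We call a learner \emph{proper} if it announces a vector $p_t$ before the process is chosen and then
plays a policy that is optimal for $p_t$. Our learner reaches each process only through a
\emph{planner}. Given a vector $u$ and a history, the planner returns a continuation that is optimal
for $u$, together with its conditional feature expectation. For an explicitly given MDP this is
dynamic programming.

With one step and no chance, the problem is online inverse linear optimization, whose optimal regret
is $\Theta(\sqrt d)$ however many rounds are played. Algorithms for that problem read $x(\pi_t)$
exactly. In a stochastic process this vector depends on what the expert would have done in every
contingency, and one trajectory gives only a noisy sample of it. We show that the noise costs almost
nothing (Table~\ref{tab}).

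\begin{table}[t]
\centering\small
\begin{tabular}{@{}llll@{}}
\toprule
Method & Learner sees & Regret & Error from $n$ samples\\
\midrule
Gollapudi et al.\ \cite{GGKMPS} & $x(\pi_t)$ exactly & $O(d\log T)$ & $O((d\log n)/n)$\\
Cai et al.\ \cite{Cai} & $x(\pi_t)$ exactly & $O(d)$ & $O(d/n)$\\
Gupta et al.\ \cite{Gupta}; Zhou \cite{Zhou} & $x(\pi_t)$ exactly & $O(\sqrt d)$ & $O(\sqrt d/n)$\\
\addlinespace
Gradient descent, feature matching \cite{AN,RBZ,BPS} & one trajectory & $O(\sqrt T)$ & $O(1/\sqrt n)$\\
\textbf{This paper} & one trajectory & $O(\sqrt d\log d)$ & $O(\sqrt d/n)$\\
Lower bound ($T,n\ge d$) & one trajectory & $\Omega(\sqrt d)$ & $\Omega(\sqrt d/n)$\\
\bottomrule
\end{tabular}
\caption{Polynomial-time learners on the unit ball, with bounds in expectation. In the first three
rows, the last column follows by online-to-batch conversion.}
\label{tab}
\end{table}

\paragraph{History.}
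B\"armann, Pokutta and Schneider \cite{BPS} introduced online inverse optimization and proved regret
$O(\sqrt T)$. Gollapudi et al.\ \cite{GGKMPS} proved $O(d\log T)$ through a cutting-plane game, and
Cai et al.\ \cite{Cai} gave an efficient $O(d)$. Sakaue \cite{SakMMW} found the optimal order
$\sqrt d$. Gupta, Guruganesh, Lin, Mirrokni, Paes Leme and Woodruff \cite{Gupta}, whose paper is our
starting point, attained it in polynomial time by revoking metric updates. Zhou \cite{Zhou} then
reduced their cost to $O(d^2)$ per round, and Sakaue \cite{SakSmall} extended their method to
small-loss bounds. The robust guarantees in \cite{Gupta,SakSmall} can be applied with $\phi(\tau)$
in place of $x(\pi_t)$, but they then count each unlucky trajectory as an error of the expert. In
fact, any learner that looks only at $\phi(\tau)$ has regret $\Omega(\sqrt T)$
(Remark~\ref{rem:features}).

Inverse reinforcement learning goes back to Ng and Russell \cite{NR}. The standard guarantee for
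linear rewards is that of apprenticeship learning, due to Abbeel and Ng \cite{AN} and Syed and
Schapire \cite{SS}: matching the empirical features gives error $\eps$ from a number of trajectories
proportional to $1/\eps^2$. The closest online work is by Amin, Jiang and Singh \cite{AJS}, who let
an adversary choose the tasks. With trajectories as feedback, they bound the number of
$\eps$-suboptimal rounds by $\tilde O(d^2/\eps^2)$.

The faster rate $1/n$ is known in other settings. Rajaraman et al.\ \cite{Raj20,Raj21} consider a
known MDP with $S$ states, rewards in $[0,1]$ at each step and a deterministic expert. They obtain
error $O(SH^{3/2}/n)$, and show that the power of $H$ is necessary if the expert need not be
optimal. For an optimal expert they obtain $O(1/n)$ when there are three states and only the last
step is rewarded. Foster, Block and Misra \cite{FBM} obtain a $1/n$ rate for a deterministic expert
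in a known finite class of policies. Joshi et al.\ \cite{Joshi} obtain one for a finite class of
rewards in one-step problems. Our bounds need no limit on the number of states or steps, and they
let the expert break ties in any way.

\paragraph{Separating choice from chance.}
Fix a round, and let $\mathcal H_k$ be generated by the first $k$ steps of the expert's trajectory.
For $u\in\R^d$, let $V_k(u)$ be the largest expected value of $\ip u\phi$ that can be achieved after
the history $(s_1,a_1,\dots,s_k)$. Let $Q_k(u)$ be the same quantity once $a_k$ is also fixed. Thus
$Q_0(u)=\max_\pi\ip u{x(\pi)}$ and $Q_H(u)=\ip u{\phi(\tau)}$. These are support functions of
subsets of $\Ball$, so they are convex and $1$-Lipschitz. Define the \emph{gaps} and their sums by
\[
 G_k:=V_k-Q_k\ge0,\qquad S_k:=G_1+\dots+G_k,\qquad G_0:=S_0:=0 .
\]
If $u$ were the true reward, the learner and the expert would fall short of the optimum by
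\[
 B(u):=Q_0(u)-\ip u{x(\hat\pi_t)}\qquad\text{and}\qquad F(u):=Q_0(u)-\ip u{x(\pi_t)} .
\]
Both functions are convex, nonnegative and $2$-Lipschitz, and $B-F=\ip g\cdot$ for
$g:=x(\pi_t)-x(\hat\pi_t)$. The learner knows $B$. It does not know $F$ or $g$.

Bellman's equation reads $\E[V_{k+1}\mid\mathcal H_k]=Q_k$, so $S_k+Q_k$ is a martingale whatever
the expert does. Hence every stopping time $K\le H$ gives an unbiased estimate of $F$:
\begin{equation}\label{eq:unbiased}
 \hat F_K:=S_K+Q_K-Q_H\qquad\text{satisfies}\qquad \E\hat F_K=F .
\end{equation}
The choice $K=0$ uses the raw features. The choice $K=H$ is the performance difference lemma
\cite{KL}, and it uses the value function as a control variate, as in \cite{JL}. The estimate
$\hat F_H=S_H$ is nonnegative, so it has little noise wherever $F$ is small. However, it need not be
convex, and it is a sum of $H$ terms. Our task is to extract from it a linear estimate whose noise is
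equally small.

\subsection{Our Results}

Our main result is a proper, randomized, polynomial-time learner with
\[
 \E\Reg_T=O(\sqrt d\log d)
\]
for every $T$ and every adaptive sequence of processes (Theorem~\ref{thm:online}). No parameter of
the processes appears in the bound. If the expert is not optimal, the bound grows by $2\E\Sub_T$,
which the learner need not know. The lower bound is $\sqrt d$ even without chance, so one trajectory
is as useful as the exact feature expectation, up to a factor $O(\log d)$. In the finite-horizon
version of the model of \cite{AJS}, the number of $\eps$-suboptimal rounds falls to
$O((d\log d)/\eps)$ (Corollary~\ref{cor:apps}).

Our second result determines the sample complexity of apprenticeship learning from an optimal
expert when the dynamics are known. From $n$ independent demonstrations, a variant of the learner
finds a reward vector whose optimal policy has expected error $O(\sqrt d/n)$
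(Theorem~\ref{thm:batch}). Together with the classical bound and Proposition~\ref{prop:lower}, this
shows that the minimax error is
\[
 \Theta\bigl(\min\{1/\sqrt n,\ \sqrt d/n\}\bigr).
\]
For example, an MDP with $S$ states and terminal rewards can be learned to error $O(S/n)$ for every
$H$. This extends the three-state theorem of \cite{Raj21} to all $S$.

\paragraph{The algorithm.}
Assume $d\ge2$, and put
\[
 \sigma:=1/\sqrt d,\qquad \kappa:=4d^2,\qquad L:=(\kappa d)^2,\qquad r:=\sigma/L .
\]
The learner charges each candidate $u$ the loss $F(u)-\frac12B(u)$. A candidate is thus penalized
for finding fault with the expert and rewarded for finding fault with the learner. A reward of this
kind is used in \cite{Joshi}. The loss equals $\frac12B-\ip g\cdot$, so it is convex and only its
linear part has to be estimated. The learner keeps a weighted sum $\Phi$ of estimated losses and
turns it into a distribution.

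\begin{definition}[Potential and posterior]\label{def:pot}
Let $\mu_0$ be $N(0,\sigma^2I)$ conditioned on $2\Ball$, and let $\gamma\in\R^d$ have density
$\rho\propto e^{-\|\gamma\|/L}$. For convex $\Phi:\R^d\to\R$, put
\[
 \varphi_\Phi(y):=\E_\gamma\max_{\|z\|\le r}\bigl[\ip\gamma z-\Phi(y+z)\bigr],\qquad
 \Psi(\Phi):=\sigma\ln\int e^{\varphi_\Phi(y)/\sigma}\,d\mu_0(y).
\]
Draw $y$ from the distribution proportional to $e^{\varphi_\Phi/\sigma}\mu_0$, draw $\gamma$
independently, and let $u=u(y,\gamma):=y+z$ for the maximizing $z$. The \emph{posterior} $\mu_\Phi$
is the law of $u$.
\end{definition}

The maximizer is almost surely unique, because the maximum is convex in $\gamma$ and hence
differentiable almost everywhere. The outer level is continuous exponential weights, which was
applied to contextual search in \cite{PPS}. On its own it would cost a factor $\log T$. The inner
level runs a perturbed leader \cite{KV} in a small ball around each $y$, and it handles all scales
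below $r$ at once. Thickening by a ball also underlies the Steiner potential of \cite{LPS}.

For $\mu=\mu_\Phi$, write $\mu(f):=\int f\,d\mu$, let $\bar u$ be the mean, and for $\zeta\in\R^d$ put
\[
 \ell_\zeta(u):=\ip\zeta{u-\bar u},\qquad m(\zeta):=\mu(|\ell_\zeta|),\qquad
 \|\zeta\|_\mu:=\mu(\ell_\zeta^2)^{1/2},\qquad b(\zeta):=m(\zeta)+r\|\zeta\| .
\]
We estimate the slope of a function by least squares in the directions where $\mu$ is wide, and by
difference quotients in the directions where it is thin.

\begin{definition}[Frames and cutoffs]\label{def:frame}
For $0<\delta\le r$, a \emph{$\delta$-frame} of $\mu$ consists of a point $p$, an orthonormal basis
$e_1,\dots,e_d$, and numbers $\lambda_i>0$, such that $\|p-\bar u\|\le\delta$ and, for all
$\zeta=\sum_i\zeta_ie_i$,
\begin{equation}\label{eq:frame}
 \Bigl(\sum_i\lambda_i^2\zeta_i^2\Bigr)^{1/2}\le m(\zeta)+\delta\|\zeta\|
 \le\kappa\Bigl(\sum_i\lambda_i^2\zeta_i^2\Bigr)^{1/2}.
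\end{equation}
The index $i$ is \emph{thin} if $\lambda_i<2r$, and $W$ is the span of the remaining $e_i$. For a
function $f$, let $\PP f\in W$ be the vector for which $\ell_{\PP f}$ is the orthogonal projection of
$f$ onto $\{\ell_\zeta:\zeta\in W\}$ in $L^2(\mu)$. For thin $i$, let
\[
 q_i:=p+\tfrac12\lambda_ie_i,\qquad \DD_if:=2\bigl(f(q_i)-f(p)\bigr)/\lambda_i .
\]
Define the seminorms $|f|_0:=\|\PP f\|_\mu/(3\sigma)$ and $|f|_i:=|\DD_if|/2$. For $j=0$ or $j$
thin, a \emph{$j$-cutoff} is a stopping time $K\in\{1,\dots,H\}$ such that $|S_k|_j\le2$ for all
$k<K$, and $|S_K|_j\ge1$ unless $K=H$.
\end{definition}

Frames exist by John's theorem. The first $k$ with $|S_k|_j\ge1$, or $H$ if there is none, is a
cutoff. The slack in both definitions leaves room for approximate computation. For a vector $v$ we
abbreviate $\PP\ip v\cdot$ to $\PP v$.

\begin{definition}[The learner]\label{def:alg}
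Let $\alpha>0$ be a small absolute constant, fixed in Lemma~\ref{lem:round}. Let $\delta_t:=r/t^3$
and $\Phi_1:=0$. In round $t$:
\begin{enumerate}
\itemsep0pt
\item Take a $\delta_t$-frame of $\mu_{\Phi_t}$. Announce its point $p_t$, and play the planner's
policy for $p_t$.
\item On seeing the trajectory, take a $j$-cutoff $K_j$ and put $f_j:=B-\hat F_{K_j}$, for $j=0$ and
for each thin $j$. Set
\[
 \zeta':=\sum_{i\text{ thin}}(\DD_if_i)\,e_i,\qquad \zeta:=\PP f_0-\PP\zeta',\qquad
 \hat g:=\zeta+\zeta' .
\]
\item Set $\Phi_t^+:=\Phi_t+\alpha\bigl(\frac12B-\ip{\hat g}\cdot\bigr)$.
\end{enumerate}
The \emph{online} learner continues with $\Phi_{t+1}:=\Phi_t^+$. The \emph{batch} learner continues
with $\Phi_{t+1}:=\frac t{t+1}\Phi_t^+$, and after $n$ rounds it outputs $p_t$ with probability
proportional to $t$.
\end{definition}

The key property is that the noise in $\hat g$ raises $\Psi$ by only
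$O(\alpha^2)\,(\mu(B)+\mu(F))$, up to a summable error, while the loss lowers it by
$\Omega(\alpha)\,(\mu(B)+\mu(F))$. So every round pays for its own noise, however little is at stake
in it.

\paragraph{Organization.}
Section~\ref{sec:analysis} proves the two theorems for the learner just defined.
Section~\ref{sec:further} gives lower bounds, applications, and a bound for nonlinear rewards.
Section~\ref{sec:concl} lists what remains open, and Appendix~\ref{sec:impl} gives the
polynomial-time implementation.

\section{Analysis}\label{sec:analysis}

Throughout, $C$ denotes an absolute constant that may change from line to line. Up to and including
Lemma~\ref{lem:round}, it does not depend on $\alpha$.

\begin{theorem}[Regret]\label{thm:online}
For every $T$, every $\wstar\in\Ball$, and every adaptive choice of processes and expert policies,
the online learner satisfies
\[
 \E\Reg_T\le2\,\E\Sub_T+C\sqrt d\,\log d .
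\]
\end{theorem}

In the batch setting, a \emph{task} is a process together with an expert policy for it. Tasks are
drawn independently from an unknown distribution. This includes the usual case of one fixed MDP. Let
$\Err(p)$ be the expected shortfall under $\wstar$ of the planner's policy for $p$ on a fresh task,
and let $\Err^*$ be the expected shortfall of the expert.

\begin{theorem}[Sample complexity]\label{thm:batch}
For every $n$, every $\wstar\in\Ball$ and every distribution of tasks, the output $\hat w$ of the
batch learner satisfies
\[
 \E\Err(\hat w)\le2\Err^*+C\sqrt d/n .
\]
\end{theorem}

For an optimal expert, $\Sub_T=\Err^*=0$. By Theorem~\ref{thm:impl}, both bounds also hold for an
implementation whose round $t$ takes $\mathrm{poly}(d,t,H)$ operations and planner calls.

\subsection{The potential and the posterior}

\begin{lemma}[The potential]\label{lem:pot}
The functional $\Psi$ is convex and nonincreasing. It satisfies $\Psi(0)=\sqrt d$, and
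$\Psi(\Phi-c)=\Psi(\Phi)+c$ for constants $c$. For convex $\Phi,\Theta$, for $w\in\Ball$ and for
$0<\theta\le1$:
\begin{enumerate}
\itemsep0pt
\item[(a)] $\Psi(\Theta)\ge\Psi(\Phi)-\mu_\Phi(\Theta-\Phi)$;
\item[(b)] $\Psi(\Phi)\ge-\Phi(w)-\sqrt d\,\bigl(2+\ln(2/r)\bigr)$;
\item[(c)] $\Psi(\Phi)\ge\Psi(\theta\Phi)-(1-\theta)\Phi(w)-\sqrt d\,\bigl(3+\ln(1/\theta)\bigr)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For each $y$, the value $\varphi_\Phi(y)$ is convex and nonincreasing in $\Phi$, and $\Psi$ is convex
and nondecreasing in $\varphi_\Phi$. Constants pass through both levels. Since $\E\|\gamma\|=dL$, we
have $\Psi(0)=r\,\E\|\gamma\|=\sqrt d$.

(a) Using the maximizer for $\Phi$ in the definition of $\varphi_\Theta$ gives
$\varphi_\Theta(y)\ge\varphi_\Phi(y)-\E_\gamma(\Theta-\Phi)(u(y,\gamma))$. Now apply Jensen's
inequality in $y$.

(b) For $y\in w+r\Ball$, the choice $z=w-y$ gives $\varphi_\Phi(y)\ge-\Phi(w)$, because $\E\gamma=0$.
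The density of $\mu_0$ varies on $2\Ball$ by a factor of at most $e^{2d}$. Hence
$\mu_0(w+r\Ball)\ge e^{-2d}(r/2)^d$, and the claim follows from $\sigma d=\sqrt d$.

(c) Let $y'=(1-\theta)w+\theta y$. Restrict the maximum at $y'$ to displacements $\theta z$ with
$\|z\|\le r$. By convexity, $\Phi(y'+\theta z)\le(1-\theta)\Phi(w)+\theta\Phi(y+z)$. Also
$\ip\gamma{\theta z}\ge\ip\gamma z-r\|\gamma\|$. Therefore
\[
 \varphi_\Phi(y')\ge\varphi_{\theta\Phi}(y)-(1-\theta)\Phi(w)-\sqrt d .
\]
The map $y\mapsto y'$ sends $2\Ball$ into itself, has Jacobian $\theta^d$, and lowers the density of
$\mu_0$ by a factor of at most $e^{2d}$. Changing variables gives (c).
\end{proof}

Fix $\Phi$ and write $\mu=\mu_\Phi$. The function $\varphi_\Phi$ is concave, since it is an average
of partial maxima of jointly concave functions. So $y$ has a log-concave density with respect to
$N(0,\sigma^2I)$. We use three standard consequences. For Lipschitz $f$, the Poincar\'e and Herbst
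inequalities \cite{BGL} give
\begin{equation}\label{eq:conc}
 \Var f(y)\le\sigma^2\,\E\|\nabla f(y)\|^2,\qquad
 \ln\E e^{f(y)-\E f(y)}\le\tfrac12\sigma^2\,\mathrm{Lip}(f)^2 .
\end{equation}
Moreover, the tail function $x\mapsto\Pr(\ip\zeta y>x)$ is log-concave \cite{Prekopa}. The posterior
need not be log-concave, but $\|u-y\|\le r$. This gives moment bounds that remain proportional to
the first moment, even when that moment is far smaller than $r$.

\begin{lemma}[Moments]\label{lem:mom}\leavevmode
\begin{enumerate}
\itemsep0pt
\item[(a)] If $f$ is $2$-Lipschitz, then $\Var_\mu f\le9\sigma^2$. If also $f\ge0$, then
$\Var_\mu f\le14\sigma\mu(f)$.
\item[(b)] For every $\zeta\ne0$ and every integer $j\ge1$, we have
$\mu(|\ell_\zeta|^j)\le9\,j!\,(8b(\zeta))^{j-1}m(\zeta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By \eqref{eq:conc}, the standard deviation of $f(u)$ is at most $2\sigma+2r\le3\sigma$. Suppose
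$f\ge0$, and put $Z:=(f(y)-2\sigma)_+$. Then
\[
 \Var Z\le4\sigma^2\Pr(f(y)>2\sigma)\le4\sigma^2\Pr(f(u)>\sigma)\le4\sigma\mu(f).
\]
The remainder satisfies $0\le f(u)-Z\le\min\{f(u),3\sigma\}$, so its second moment is at most
$3\sigma\mu(f)$. Finally, $(2+\sqrt3)^2<14$.

(b) Write $m=m(\zeta)$, $b=b(\zeta)$, $X=\ell_\zeta(u)$ and $Y=\ell_\zeta(y)$. Then $|X-Y|\le b$ and
$\E|Y|\le b$. By Markov's inequality, $\Pr(Y>-2b)\ge\frac12$ and $\Pr(Y>6b)\le\frac16$. Log-concavity
of the tail gives
\[
 \Pr(Y>x)\le\Pr(Y>6b)\,e^{-(x-6b)/(8b)}\qquad(x\ge6b),
\]
and the same holds for $-Y$. Also $\Pr(|Y|>6b)\le\Pr(|X|>5b)\le m/(5b)$. So for $x\ge7b$,
\[
 \Pr(|X|>x)\le\Pr(|Y|>x-b)\le(m/b)\,e^{-x/(8b)} .
\]
Integrating gives $\E|X|^j\le(7b)^{j-1}m+(m/b)\,j!\,(8b)^j$, which implies the claim.
\end{proof}

\subsection{One update}

Adding a nonnegative convex function lowers the potential in proportion to its posterior mean. The
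change of variables in the proof is the one used to analyze objective perturbation in differential
privacy \cite{CMS}.

\begin{lemma}[Gain from a convex loss]\label{lem:gain}
If $B\ge0$ is convex and $2$-Lipschitz and $0<\alpha\le\frac18$, then
$\Psi(\Phi+\alpha B)\le\Psi(\Phi)-\frac\alpha4\mu(B)$.
\end{lemma}

\begin{proof}
\emph{The inner level.} Fix $y$. Let $f(z)=\Phi(y+z)$ on $r\Ball$ and $f=+\infty$ elsewhere, and let
$\beta(z)=\alpha B(y+z)$. Write $^*$ for the convex conjugate, and put $D:=f^*-(f+\beta)^*\ge0$. We
claim that
\begin{equation}\label{eq:inner}
 \E D(\gamma)\ge e^{-2\alpha/L}\,\E\beta(\nabla f^*(\gamma)).
\end{equation}
We may assume that $\beta$ and $f^*$ are smooth with bounded Hessians. Indeed, both are Lipschitz,
and mollifying them changes them by uniformly small amounts. The same is then true of $f=f^{**}$ on
$r\Ball$, and of $D$. The gradients of the mollified $f^*$ are bounded and converge almost
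everywhere. So both sides of \eqref{eq:inner} pass to the limit.

Let $z=\nabla f^*(\gamma)$ and $\Xi(\gamma):=\gamma+\nabla\beta(z)$. Then $\Xi(\gamma)$ is a
subgradient of $f+\beta$ at $z$, so
\[
 (f+\beta)^*(\Xi(\gamma))=\ip{\Xi(\gamma)}z-f(z)-\beta(z)\le f^*(\Xi(\gamma))-\beta(z).
\]
Thus $D(\Xi(\gamma))\ge\beta(z)$.

The map $\Xi$ is injective. If $\Xi(\gamma)=\Xi(\gamma')$, then
$\ip{\gamma-\gamma'}{z-z'}=-\ip{\nabla\beta(z)-\nabla\beta(z')}{z-z'}\le0$. Cocoercivity of
$\nabla f^*$ forces $z=z'$, and hence $\gamma=\gamma'$. The Jacobian
$\det(I+\nabla^2\beta\,\nabla^2f^*)$ is at least $1$, because a product of two positive semidefinite
matrices has nonnegative eigenvalues. Finally, $\|\Xi(\gamma)-\gamma\|\le2\alpha$. Therefore
\[
 \int D\rho\ \ge\ \int D(\Xi(\gamma))\,\rho(\Xi(\gamma))\,d\gamma\ \ge\
 e^{-2\alpha/L}\int\beta(z)\,\rho(\gamma)\,d\gamma ,
\]
which proves \eqref{eq:inner}. In particular,
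$\varphi_{\Phi+\alpha B}(y)\le\varphi_\Phi(y)-\frac\alpha2\E_\gamma B(u(y,\gamma))$.

\emph{The outer level.} By Jensen's inequality in $\gamma$,
\[
 \Psi(\Phi+\alpha B)-\Psi(\Phi)\le\sigma\ln\mu\bigl(e^{-\alpha B/(2\sigma)}\bigr).
\]
If $\mu(B)\le\sigma$, then $\mu(B^2)\le15\sigma\mu(B)$ by Lemma~\ref{lem:mom}(a). Using
$e^{-x}\le1-x+x^2/2$ for $x\ge0$, the right side is at most
$(-\frac\alpha2+\frac{15}8\alpha^2)\mu(B)$. If $\mu(B)>\sigma$, we use $|B(u)-B(y)|\le2r$ and
\eqref{eq:conc} to bound it by $-\frac\alpha2(\mu(B)-4r)+\frac12\alpha^2\sigma$. As
$r\le\sigma/1024$, both bounds are at most $-\frac\alpha4\mu(B)$.
\end{proof}

\begin{lemma}[Cost of a linear term]\label{lem:tilt}
If $b(\zeta)\le\sigma/32$, then $\Psi(\Phi-\ell_\zeta)\le\Psi(\Phi)+C\,m(\zeta)b(\zeta)/\sigma$.
\end{lemma}

\begin{proof}
Write $m=m(\zeta)$ and $b=b(\zeta)$. The inner maximum for $\Phi-\ell_\zeta$ is attained at the point
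$u(y,\gamma+\zeta)$. Shifting $\gamma$ by $\zeta$ multiplies its density by a factor within
$\eta:=e^{\|\zeta\|/L}-1\le2b/\sigma$ of $1$. With $X=\ell_\zeta(u(y,\gamma))$, this gives
\[
 \varphi_{\Phi-\ell_\zeta}(y)-\varphi_\Phi(y)\le\E_\gamma\ell_\zeta(u(y,\gamma+\zeta))
 \le\E_\gamma\bigl[X+\eta|X|\bigr].
\]
By Jensen's inequality, $\Psi$ increases by at most $\sigma\ln\E e^{(X+\eta|X|)/\sigma}$. Since
$\E X=0$ and $\eta\le1$, Lemma~\ref{lem:mom}(b) gives
\[
 \E e^{(X+\eta|X|)/\sigma}\le1+\frac{\eta m}\sigma+\sum_{j\ge2}9\Bigl(\frac2\sigma\Bigr)^j(8b)^{j-1}m
 \le1+\frac{C\,mb}{\sigma^2}.\qedhere
\]
\end{proof}

\subsection{The noise of a trajectory}

Fix a $\delta$-frame of $\mu$, a process and an expert policy. In this subsection and in
Lemma~\ref{lem:round}, $\E$ averages only over the trajectory.

\begin{lemma}[Slopes]\label{lem:slope}\leavevmode
\begin{enumerate}
\itemsep0pt
\item[(a)] For $\zeta\in W$ we have $r\|\zeta\|\le m(\zeta)\le\|\zeta\|_\mu$, and hence
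$b(\zeta)\le2\|\zeta\|_\mu$.
\item[(b)] If $f$ is $2$-Lipschitz, then $|f|_j\le1$ for $j=0$ and for all thin $j$.
\item[(c)] If $f\ge0$ is $2$-Lipschitz and $\mu(f)\le\eps$, then
$\|\PP f\|_\mu\le\omega(\eps):=C\sigma\min\{1,(\eps/\sigma)^{3/4}\}$.
\item[(d)] If $f\ge0$ is convex and $2$-Lipschitz, then $f(p)+f(q_i)\le3\mu(f)+5\delta$ for all thin
$i$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) On $W$, \eqref{eq:frame} gives $m(\zeta)\ge(2r-\delta)\|\zeta\|\ge r\|\zeta\|$. The second
inequality is Cauchy--Schwarz.

(b) We have $\|\PP f\|_\mu^2\le\Var_\mu f\le9\sigma^2$ and $|\DD_if|\le2$.

(c) By (b) we may assume $\eps\le\sigma$, and then $\mu(f^2)\le15\sigma\eps$. Let $\zeta\in W$ have
$\|\zeta\|_\mu\le1$. Part (a) and Lemma~\ref{lem:mom}(b) give $\mu(\ell_\zeta^4)\le C$. By H\"older's
inequality,
\[
 \mu(\ell_\zeta f)\le\mu(\ell_\zeta^4)^{1/4}\,\mu(f)^{1/2}\,\mu(f^2)^{1/4}
 \le C\sigma^{1/4}\eps^{3/4}.
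\]
The maximum of the left side over such $\zeta$ is $\|\PP f\|_\mu$.

(d) Jensen's inequality gives $f(p)\le\mu(f)+2\delta$. The function $m$ is the support function of
the compact convex set
\[
 Z:=\Bigl\{\int\chi(u)(u-\bar u)\,d\mu(u):\ |\chi|\le1\Bigr\}.
\]
So \eqref{eq:frame} implies $\lambda_ie_i\in Z+\delta\Ball$. For the corresponding $\chi$, the point
$q_i$ is within $\frac32\delta$ of the mean of the probability measure
$\bigl(1+\frac12(\chi-\mu(\chi))\bigr)\mu$. This measure is at most $2\mu$, so Jensen's inequality
gives $f(q_i)\le2\mu(f)+3\delta$.
\end{proof}

The next lemma is the reason that $H$ does not appear in our bounds. We measure time by the
accumulated gap instead of by steps. Over any interval of this clock, the \emph{expected} sum of the
gaps is a difference of two averaged value functions. It is therefore $2$-Lipschitz, however many
steps the interval contains. We pass from conditional means to a second moment by a dyadic argument,
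as in L\^e's stochastic sewing lemma \cite{Le}.

\begin{lemma}[Accumulated gaps]\label{lem:sew}
For every stopping time $K\le H$, we have $\E\|\PP S_K\|_\mu^2\le C\sigma\mu(F)$.
\end{lemma}

\begin{proof}
\emph{The clock.} Put $c_k:=\mu(S_k)$ and $M:=c_K$. The variable $M$ is bounded, and
$\E M\le\mu(\E S_H)=\mu(F)$. For $x\ge0$, let $k(x)$ be the first $k\le K$ with $c_k\ge x$, or $K$ if
there is none. This is a stopping time. Let $\mathcal G_x:=\mathcal H_{k(x)}$.

With $k=k(x)$, put $\theta:=(c_k-x)/(c_k-c_{k-1})\in[0,1)$ if $0<x\le M$, and $\theta:=0$ otherwise.
Define the $\mathcal G_x$-measurable functions
\[
 S^x:=S_k-\theta G_k,\qquad Q^x:=Q_k+\theta G_k=(1-\theta)Q_k+\theta V_k .
\]
Then $S^x$ is pointwise nondecreasing in $x$. It starts at $S^0=0$, equals $S_K$ for $x>M$, and
satisfies $\mu(S^x)=\min\{x,M\}$. Each $Q^x$ is $1$-Lipschitz. Since
$S^x+Q^x=S_{k(x)}+Q_{k(x)}$, optional stopping gives
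\[
 \E[S^{x+\eps}-S^x\mid\mathcal G_x]=Q^x-\E[Q^{x+\eps}\mid\mathcal G_x].
\]
This function is nonnegative and $2$-Lipschitz, and its $\mu$-mean is at most $\eps$. It vanishes on
the event $\{M<x\}=\{c_{k(x)}<x\}$, which lies in $\mathcal G_x$. By Lemma~\ref{lem:slope}(c),
\begin{equation}\label{eq:cond}
 \bigl\|\E[\PP(S^{x+\eps}-S^x)\mid\mathcal G_x]\bigr\|_\mu\le\omega(\eps)\,\mathbf 1\{M\ge x\}.
\end{equation}

\emph{The two extreme scales.} Put
\[
 \Delta_i:=\PP(S^{(i+1)\eps}-S^{i\eps}),\qquad
 N(\eps):=\Bigl(\E\sum_{i\ge0}\|\Delta_i\|_\mu^2\Bigr)^{1/2}.
\]
For large $\eps$ we have $N(\eps)^2=\E\|\PP S_K\|_\mu^2$. For small $\eps$, note that
$\|u-\bar u\|\le5$ on the support of $\mu$. So Lemma~\ref{lem:slope}(a) gives
$\|\PP f\|_\mu\le(5/r)\mu(f)$ for every $f\ge0$. Hence $N(\eps)^2\le(5/r)^2\eps\,\E M$, which tends
to $0$ with $\eps$.

\emph{Doubling the scale.} Expand $\|\Delta_{2i}+\Delta_{2i+1}\|_\mu^2$, and condition the cross term
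on $\mathcal G_{(2i+1)\eps}$, which determines $\Delta_{2i}$. At most $M/\eps$ indices $i$ satisfy
$(2i+1)\eps\le M$. So \eqref{eq:cond} and Cauchy--Schwarz give
\[
 N(2\eps)^2\le N(\eps)^2+2N(\eps)\,\omega(\eps)\sqrt{\E M/\eps}.
\]
Thus $N(2\eps)\le N(\eps)+\omega(\eps)\sqrt{\E M/\eps}$. Summing over $\eps=2^j\sigma$ for
$j\in\mathbb Z$, we obtain
\[
 \bigl(\E\|\PP S_K\|_\mu^2\bigr)^{1/2}\le C\sqrt{\sigma\,\E M}\sum_{j\in\mathbb Z}
 \min\{2^{-j/2},2^{j/4}\}\le C\sqrt{\sigma\mu(F)}.\qedhere
\]
\end{proof}

\begin{lemma}[The estimate]\label{lem:est}
Let $\Gamma:=\mu(B)+\mu(F)+\delta$. The vectors of Definition~\ref{def:alg} satisfy $\E\hat g=g$. For
each $v\in\{\zeta,\zeta'\}$, we have $b(v)\le C\sigma$ on every trajectory, and
$\E[m(v)b(v)]\le C\sigma\Gamma$.
\end{lemma}

\begin{proof}
By \eqref{eq:unbiased}, $\E f_j=B-F=\ip g\cdot$ for every $j$. So $\E\zeta'$ is the Euclidean
projection $g'$ of $g$ onto $W^\perp$. Since $\PP$ fixes $W$, we get $\E\zeta=\PP(g-g')=g-g'$. Hence
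$\E\hat g=g$.

The functions $B$, $G_k$ and $Q_k-Q_H$ are $2$-Lipschitz, so each has seminorm at most $1$. For a
$j$-cutoff $K$ this gives $|S_K|_j\le3$. Also, either $K=H$ and $\hat F_K=S_K$, or else
$|Q_K-Q_H|_j\le1\le|S_K|_j$. Therefore
\begin{equation}\label{eq:cut}
 |f_j|_j\le5,\qquad |\hat F_{K_j}|_j\le2\,|S_{K_j}|_j .
\end{equation}

\emph{The thin part.} By \eqref{eq:cut}, the coordinates of $\zeta'$ satisfy $|\zeta'_i|\le10$. Since
$0\le S_{K_i}\le S_H$, they also satisfy
\[
 \lambda_i|\zeta'_i|\le2\bigl(B(p)+B(q_i)\bigr)+4\bigl(S_H(p)+S_H(q_i)\bigr).
\]
As $\E S_H=F$, Lemma~\ref{lem:slope}(d) bounds the expectation of the right side by $C\Gamma$. By
\eqref{eq:frame}, $m(\zeta')\le\kappa\sum_i\lambda_i|\zeta'_i|$. It follows that
\[
 \E m(\zeta')\le C\kappa d\,\Gamma,\qquad
 b(\zeta')\le20\kappa dr+10\sqrt d\,r\le30\kappa dr\le\sigma .
\]
Multiplying these bounds and using $(\kappa d)^2r=\sigma$ proves the claim for $\zeta'$.

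\emph{The wide part.} By Lemma~\ref{lem:slope}(a), it suffices to show that
$\|\zeta\|_\mu\le C\sigma$ and $\E\|\zeta\|_\mu^2\le C\sigma\Gamma$. Lemma~\ref{lem:mom}(b) gives
\[
 \|\PP\zeta'\|_\mu^2\le\|\zeta'\|_\mu^2\le144\,m(\zeta')b(\zeta').
\]
This is at most $C\sigma^2$ always, and at most $C\sigma\Gamma$ in expectation. Next,
$\|\PP f_0\|_\mu\le15\sigma$ by \eqref{eq:cut}. Finally, \eqref{eq:cut} and
Lemmas~\ref{lem:mom}(a) and~\ref{lem:sew} give
\[
 \E\|\PP f_0\|_\mu^2\le2\Var_\mu B+8\,\E\|\PP S_{K_0}\|_\mu^2\le C\sigma\Gamma .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:online}}

\begin{lemma}[One round]\label{lem:round}
If the absolute constant $\alpha$ is small enough, then a round that starts from any convex $\Phi$
and any $\delta$-frame satisfies
\[
 \E\Psi(\Phi^+)\le\Psi(\Phi)-\frac\alpha{32}\,\mu(F)+3\alpha\delta .
\]
\end{lemma}

\begin{proof}
Write
\[
 \Phi^+=\tfrac12(\Phi+\alpha B)+\tfrac14(\Phi-\ell_{4\alpha\zeta})
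 +\tfrac14(\Phi-\ell_{4\alpha\zeta'})-\alpha\ip{\hat g}{\bar u}.
\]
By Lemma~\ref{lem:est}, both $4\alpha\zeta$ and $4\alpha\zeta'$ satisfy the hypothesis of
Lemma~\ref{lem:tilt} when $\alpha$ is small. Convexity of $\Psi$ and
Lemmas~\ref{lem:gain}, \ref{lem:tilt} and~\ref{lem:est} give
\[
 \E\Psi(\Phi^+)-\Psi(\Phi)\le-\tfrac\alpha8\mu(B)+\alpha\ip g{\bar u}+C\alpha^2\Gamma .
\]
On the one hand, $\ip g{\bar u}=\mu(B)-\mu(F)$. On the other hand, the learner's policy is optimal
for $p$, so $\ip gp\le0$ and $\ip g{\bar u}\le2\delta$. Average these two facts with weights
$\frac1{16}$ and $\frac{15}{16}$. The right side above is then at most
\[
 -\tfrac\alpha{16}\bigl(\mu(B)+\mu(F)\bigr)+2\alpha\delta+C\alpha^2\Gamma .
\]
It remains to take $C\alpha\le\frac1{32}$.
\end{proof}

Apply the lemma in each round, conditionally on the past, the frame, the process and the expert's
policy. This gives
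\[
 \E\Psi(\Phi_{T+1})\le\sqrt d+3\alpha\sum_t\delta_t\le\sqrt d+1 .
\]
Write $B_t,F_t$ for the functions $B,F$ of round $t$. Since $\hat g$ is conditionally unbiased,
\[
 \E\Phi_{T+1}(\wstar)=\alpha\,\E\sum_{t\le T}\bigl(F_t(\wstar)-\tfrac12B_t(\wstar)\bigr)
 =\alpha\bigl(\E\Sub_T-\tfrac12\E\Reg_T\bigr).
\]
Lemma~\ref{lem:pot}(b) now yields
\[
 \alpha\bigl(\tfrac12\E\Reg_T-\E\Sub_T\bigr)\le\sqrt d\,\bigl(3+\ln(2/r)\bigr)+1 .
\]
As $2/r=32\,d^{13/2}$, this proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:batch}}

The logarithm above is the price of locating $\wstar$ to within $r$. With independent tasks, the
corresponding price appears in both the upper and the lower bound on the potential, and it cancels.

Let $\bar F$ be the average of $F$ over tasks, so that $\bar F(\wstar)=\Err^*$. Put
$\Theta_t:=\frac{\alpha t}{32}\bar F$ and $\mu_t:=\mu_{\Phi_t}$. The batch update says that
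$t\Phi_t=(t-1)\Phi_{t-1}^+$, where we set $\Phi_0^+:=0$.

\emph{Upper bound.} Apply Lemma~\ref{lem:pot}(a) at $\Phi_t$, once to $\Phi_{t-1}^+$ with weight
$t-1$ and once to $\Theta_t$ with weight $1$. The sum is
\[
 (t-1)\Psi(\Phi_{t-1}^+)+\Psi(\Theta_t)\ge t\Psi(\Phi_t)-\mu_t(\Theta_t).
\]
The task of round $t$ is independent of the past, so Lemma~\ref{lem:round} gives
\[
 \E\bigl[t\Psi(\Phi_t^+)\mid\text{past}\bigr]\le t\Psi(\Phi_t)-\mu_t(\Theta_t)+3\alpha t\delta_t .
\]
Combine the two inequalities and sum over $t$. With $\bar\Phi:=\E\Phi_n^+$, Jensen's inequality
gives
\begin{equation}\label{eq:upper}
 \Psi(\bar\Phi)\le\E\Psi(\Phi_n^+)\le\frac1n\sum_{t\le n}\Psi(\Theta_t)+1 .
\end{equation}

\emph{Lower bound.} Unrolling the update and using unbiasedness, we find
\[
 \bar\Phi=\frac\alpha n\sum_{t\le n}t\,\bigl(\bar F-\tfrac12\E B_t\bigr)\le\alpha n\bar F,\qquad
 \bar\Phi(\wstar)=\frac{\alpha(n+1)}2\Bigl(\Err^*-\tfrac12\E\Err(\hat w)\Bigr).
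\]
The second identity uses that $p_t$ is independent of the task of round $t$. If
$\bar\Phi(\wstar)\ge0$, we are done. Otherwise, apply Lemma~\ref{lem:pot}(c) to the convex function
$\bar\Phi$, with $w=\wstar$ and $\theta=t/(32n)$. Since $\theta\bar\Phi\le\Theta_t$ and $\Psi$ is
nonincreasing,
\[
 \Psi(\bar\Phi)\ge\Psi(\Theta_t)-\tfrac12\bar\Phi(\wstar)-\sqrt d\,\bigl(3+\ln(32n/t)\bigr).
\]
Average over $t\le n$, using $\frac1n\sum_{t\le n}\ln(n/t)\le1$, and compare with \eqref{eq:upper}.
The terms $\Psi(\Theta_t)$ cancel and leave $-\bar\Phi(\wstar)\le C\sqrt d$, which is the claim. \qed

\section{Further Properties}\label{sec:further}

\subsection{Lower bounds}

The first bound below is the standard one for inverse optimization \cite{SakMMW,Gupta}. The second
uses the same construction, with the informative states made rare.

\begin{proposition}\label{prop:lower}
Suppose the expert is optimal. For $T\ge d$, every learner has $\E\Reg_T\ge\sqrt d$ on some instance.
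For every $n$ there is a process in which any policy computed from $n$ trajectories has expected
error at least $\frac14\min\{1/\sqrt n,\sqrt d/n\}$ for some $\wstar\in\Ball$.
\end{proposition}

\begin{proof}
Draw $\wstar$ uniformly from $\{\pm1/\sqrt d\}^d$. Let state $i$ offer two actions whose features are
plus and minus the $i$th coordinate vector. A learner who has not seen the expert in state $i$ loses
$1/\sqrt d$ there in expectation. Presenting each state once proves the first claim.

For the second claim with $n\ge d$, let chance pick each state $i$ with probability $1/(2n)$, and
otherwise a state with a single action. State $i$ is absent from the sample with probability at
least $\frac12$. So the expected error is at least
$d\cdot\frac1{2n}\cdot\frac12\cdot\frac1{\sqrt d}$. If $n<d$, use only $n$ coordinates.
\end{proof}

\begin{remark}[The features alone do not suffice]\label{rem:features}
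Let $d=1$, $\wstar=\pm1$ and $\eps=1/(2\sqrt T)$. The agent picks $a=\pm1$, and chance then draws
$\phi=\pm1$ with mean $a\eps$. A learner who sees only $\phi(\tau)$ must find the sign of a bias
$\eps$ from fewer than $T$ coin tosses. The relative entropy between the two hypotheses is at most
$3T\eps^2=\frac34$. By Pinsker's inequality, the learner errs with constant probability in every
round, so its regret is $\Omega(\eps T)=\Omega(\sqrt T)$. Bounded regret therefore requires looking
at the expert's decisions, as the gaps $G_k$ do.
\end{remark}

\subsection{Mistake bounds and tabular processes}

\begin{corollary}\label{cor:apps}
Suppose the expert is optimal.
\begin{enumerate}
\itemsep0pt
\item[(a)] Suppose a trajectory is shown only in the rounds in which the learner's policy is more
than $\eps$ from optimal. Then the expected number of such rounds can be kept to
$O((\sqrt d\log d)/\eps)$. Under the normalization $\|\wstar\|_\infty\le1$, $\|\phi\|_1\le1$, it can
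be kept to $O((d\log d)/\eps)$.
\item[(b)] Consider a known MDP with $S$ states, $A$ actions and length $H$. If the only reward is a
function of the last state with values in $[0,1]$, then $n$ trajectories give expected error
$O(S/n)$. If every step is rewarded by the same function of the state and the action, with values in
$[0,1]$, then they give expected error $O(SAH/n)$.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) Keep $p_t$ until a trajectory is shown. Theorem~\ref{thm:online} allows the process to depend on
$p_t$, so it applies to the rounds with a trajectory, padded with trivial processes if these rounds
run out. Each such round costs more than $\eps$. Under the second normalization,
$\|\wstar\|\le\sqrt d$.

(b) Use indicator features and rescale Theorem~\ref{thm:batch}. In the first case, $d=S$,
$\|\wstar\|\le\sqrt S$ and $\|\phi\|\le1$. In the second, $d=SA$, $\|\wstar\|\le\sqrt{SA}$ and
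$\|\phi\|\le H$.
\end{proof}

\subsection{Nonlinear rewards}

If we can afford one weight per candidate reward, we need no convexity and can use $S_H$ directly.
This carries the logarithmic bound of \cite{Joshi} from one-step problems to stochastic processes of
any length.

\begin{proposition}\label{prop:finite}
Let $\mathcal R$ be a finite class of rewards, each assigning a value in $[0,1]$ to every trajectory.
If the expert is optimal for some $\wstar\in\mathcal R$, then a deterministic learner has
$\E\Reg_T\le5\ln|\mathcal R|$ for all $T$.
\end{proposition}

\begin{proof}
Define $V_k,Q_k,G_k,S_k,B,F$ as functions of $u\in\mathcal R$, as before. Start with unit weights,
and play optimally for the weighted average reward. After each round, multiply the weight of $u$ by
$(1+B(u)/4)\,e^{-S_H(u)/2}$.

We have $\E[\sum_{j\ge k}G_j\mid\mathcal H_k]=V_k-\E[Q_H\mid\mathcal H_k]\le1$, and so
\[
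 \E S_H^2\le2\,\E\sum_kG_k\sum_{j\ge k}G_j\le2F .
\]
Hence $\E e^{-S_H/2}\le1-F/4$, and the expected multiplier is at most $1+(B-F)/4$. The weighted
average of $B-F$ is at most $0$, by the choice of the policy. So the total weight is a
supermartingale, and the expected logarithm of the weight of $\wstar$ is at most $\ln|\mathcal R|$.
Finally, $S_H(\wstar)=0$ almost surely, and $\ln(1+x/4)\ge x/5$ on $[0,1]$.
\end{proof}

\section{Conclusion and AI Disclosure}\label{sec:concl}

Bounded regret survives when the expert's choice is a policy and only one trajectory of it is seen.
With independent demonstrations, the optimal error is of order $\sqrt d/n$ for $n\ge d$. Both
guarantees are attained in polynomial time.

Three questions remain. We have not closed the gap between $\sqrt d$ and $\sqrt d\log d$ for
adversarial processes; without chance, the bound of \cite{Gupta} is sharper than ours. Our learner is
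randomized and its running time is a large polynomial, and we do not know whether a light
deterministic method such as that of \cite{Gupta} can match it. Finally, our bounds hold in
expectation and assume an exact planner, and it would be useful to know how much planning error they
can tolerate.

This paper was produced by an AI system. Its proofs have not been formally verified.

\appendix
\section{Polynomial Running Time}\label{sec:impl}

We count operations on real numbers, including elementary functions and random draws. The planners of
earlier rounds remain available.

\begin{theorem}\label{thm:impl}
The online and batch learners have randomized proper implementations whose round $t$ takes
$\mathrm{poly}(d,t,H)$ operations and planner calls. These implementations satisfy
Theorems~\ref{thm:online} and~\ref{thm:batch}, with a larger constant $C$.
\end{theorem}

We use three standard algorithms.
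\begin{enumerate}
\itemsep0pt
\item[(T1)] A $\Lambda$-Lipschitz convex function, given by values and subgradients, can be minimized
over a ball of radius at most $1$ to within $\eps$ in time $\mathrm{poly}(d,\log(\Lambda/\eps))$
\cite{GLS}.
\item[(T2)] Given a norm $\nu$ by values and subgradients, with
$\Lambda^{-1}\|\cdot\|\le\nu\le\Lambda\|\cdot\|$, one can find a Euclidean norm $\nu'$ with
$\nu'\le\nu\le(d+1)\sqrt d\,\nu'$ in time $\mathrm{poly}(d,\log\Lambda)$ \cite[Section~4.6]{GLS}.
\item[(T3)] A density on $2\Ball$ whose logarithm is concave and $\Lambda$-Lipschitz can be sampled
to within total variation $\eps$ by a Metropolis walk of $\mathrm{poly}(d,\Lambda,1/\eps)$ steps
\cite{AK,LV}.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:impl}]
Fix round $t$, and write $\Phi=\Phi_t$ and $\delta=\delta_t$. Since $r\|v\|\le b(v)$,
Lemma~\ref{lem:est} shows that the exact estimate satisfies $\|\hat g\|\le C_1L$ for an absolute
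constant $C_1$. The implementation computes an approximation $\tilde g$, projects it onto the ball of
radius $C_1L$, and uses it in place of $\hat g$. So $\Phi$ is always convex and $O(tL)$-Lipschitz. A
value and a subgradient of $\Phi$ cost at most $t$ planner calls.

\emph{Sampling the posterior.} For any $\eps>0$, we can produce in time $\mathrm{poly}(d,t,1/\eps)$ a
point that lies within $\eps$ of an exact sample from $\mu_\Phi$, except with probability $O(\eps)$.

To sample $y$, replace the expectation in $\varphi_\Phi$ by an average over polynomially many draws
of $\gamma$. Each term is concave and $O(tL)$-Lipschitz in $y$, and it is $r$-Lipschitz in $\gamma$.
The variable $\|\gamma\|$ has exponential tails. By Bernstein's inequality and a net of $2\Ball$, the
average is uniformly within $\eps\sigma$ of $\varphi_\Phi$ with probability at least $1-\eps$. This
changes the law of $y$ by $O(\eps)$ in total variation. Now run (T3), evaluating the inner maxima by
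(T1). Inverse-polynomial accuracy makes the total error in the acceptance probabilities at most
$\eps$.

Given $y$, draw a fresh $\gamma$, and use (T1) to find a point $\tilde z\in r\Ball$ whose objective
is within $\eta^2$ of the inner maximum. Let $z(\gamma)$ be the exact maximizer. For a unit vector
$v$, comparing the objectives at $\gamma$ and at $\gamma+\eta v$ gives
\[
 \ip v{\tilde z-z(\gamma)}\le\ip v{z(\gamma+\eta v)-z(\gamma)}+\eta .
\]
The inner product on the right is nonnegative, because $z(\cdot)$ is monotone. Its mean is at most
$r(e^{\eta/L}-1)\le\eta$ for $\eta\le1$. Applying this to the signed coordinate vectors gives
$\E\|\tilde z-z(\gamma)\|\le4d\eta$. Take $\eta=\eps^2/(4d)$ and use Markov's inequality.

\emph{The frame.} Before seeing the process, draw polynomially many such points. Let $p$ be their
mean, and let $\hat m(\zeta)$ be the average of $|\ip\zeta{u-p}|$ over them. By Hoeffding's
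inequality and a net of the sphere, with probability at least $1-\delta/L$ we have
\[
 \|p-\bar u\|\le\delta\qquad\text{and}\qquad
 |\hat m(\zeta)-m(\zeta)|\le\tfrac\delta4\|\zeta\|\quad\text{for all }\zeta .
\]
The norm $\nu:=\hat m+\frac{3\delta}4\|\cdot\|$ then lies between $\frac12(m+\delta\|\cdot\|)$ and
$m+\delta\|\cdot\|$. Apply (T2) to $\nu$ and diagonalize the result. This gives \eqref{eq:frame}.
Since $\kappa>1.8\cdot2(d+1)\sqrt d$, an approximate diagonalization by rotations suffices.

\emph{The estimate.} The quotients $\DD_i$ and the cutoffs for thin indices are computed exactly,
with $O(dH)$ planner calls. For $\PP$ we draw a second sample from the posterior, independent of the
process and the trajectory.

The vector $\PP f$ solves a linear system whose matrix is the covariance of $\mu$ on $W$. By
Lemma~\ref{lem:slope}(a), this matrix is at least $r^2I$. We apply $\PP$ only to the $O(H)$ functions
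$S_k$, $B-\hat F_k$ and $\ip{\zeta'}\cdot$. Their values and Lipschitz constants on $3\Ball$ are
$O(H+\sqrt d)$. So a sample of polynomial size gives, with probability at least $1-\delta/L$, all
these vectors to within $\delta/2$ and all the numbers $|S_k|_0$ to within $\frac12$.

The implementation stops at the first $k$ for which the estimate of $|S_k|_0$ is at least $\frac32$.
For the analysis, let $K_0$ be the first $k$ for which either $|S_k|_0>2$, or the estimate is at
least $\frac32$ and $|S_k|_0\ge1$. Both rules stop at $H$ if they have not stopped before. For every
value of the second sample, $K_0$ is a $0$-cutoff. When the estimates are accurate, the two rules
agree. Hence the exact $\hat g$ built from $K_0$ satisfies Lemmas~\ref{lem:est}
and~\ref{lem:round}, and $\|\tilde g-\hat g\|\le\delta$ with probability at least $1-\delta/L$.

\emph{The effect of the errors.} The functional $\Psi$ is $1$-Lipschitz in the supremum norm on
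$3\Ball$, and every update has size $O(L)$ in that norm. The failure events have total probability
at most $2\delta/L$. So, in expectation, they and the approximation of $\hat g$ add $O(\delta_t)$ to
the bound of Lemma~\ref{lem:round}. They also give the estimate a bias of norm $O(\delta_t)$. The two
proofs in Section~\ref{sec:analysis} weight round $t$ by at most $t$, and $\sum_tt\delta_t\le1$. So
each of their bounds on $\Psi$, on $\E\Phi_{T+1}(\wstar)$ and on $\bar\Phi$ over $3\Ball$ changes by
$O(1)$.
\end{proof}

\begin{thebibliography}{99}\small
\itemsep0pt
\bibitem{AN} P.~Abbeel and A.~Ng. Apprenticeship learning via inverse reinforcement learning.
\emph{ICML}, 2004.
\bibitem{AJS} K.~Amin, N.~Jiang and S.~Singh. Repeated inverse reinforcement learning.
\emph{NeurIPS}, 2017.
\bibitem{AK} D.~Applegate and R.~Kannan. Sampling and integration of near log-concave functions.
\emph{STOC}, 1991.
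\bibitem{BGL} D.~Bakry, I.~Gentil and M.~Ledoux. \emph{Analysis and Geometry of Markov Diffusion
Operators}. Springer, 2014.
\bibitem{BPS} A.~B\"armann, S.~Pokutta and O.~Schneider. Emulating the expert: inverse optimization
through online learning. \emph{ICML}, 2017.
\bibitem{Cai} Y.~Cai, A.~Gupta, V.~Gupta, G.~Guruganesh, Y.~Jiang, C.~Liaw, A.~Mehta, R.~Paes Leme,
G.~Velegkas and D.~Wang. Efficient online inverse optimization with $O(d)$ regret.
arXiv:2609.13440, 2026.
\bibitem{CMS} K.~Chaudhuri, C.~Monteleoni and A.~Sarwate. Differentially private empirical risk
minimization. \emph{JMLR} 12, 2011.
\bibitem{FBM} D.~Foster, A.~Block and D.~Misra. Is behavior cloning all you need? Understanding
horizon in imitation learning. \emph{NeurIPS}, 2024.
\bibitem{GGKMPS} S.~Gollapudi, G.~Guruganesh, K.~Kollias, P.~Manurangsi, R.~Paes Leme and
J.~Schneider. Contextual recommendations and low-regret cutting-plane algorithms. \emph{NeurIPS},
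2021.
\bibitem{GLS} M.~Gr\"otschel, L.~Lov\'asz and A.~Schrijver. \emph{Geometric Algorithms and
Combinatorial Optimization}. Springer, 1988.
\bibitem{Gupta} A.~Gupta, G.~Guruganesh, H.~Lin, V.~Mirrokni, R.~Paes Leme and D.~Woodruff. Optimal
and efficient online inverse optimization. arXiv:2610.08735, 2026.
\bibitem{JL} N.~Jiang and L.~Li. Doubly robust off-policy value evaluation for reinforcement
learning. \emph{ICML}, 2016.
\bibitem{Joshi} N.~Joshi, G.~Li, S.~Bhandari, S.~Kasiviswanathan, C.~Ma and N.~Srebro. Learning to
answer from correct demonstrations. Preprint, 2025.
\bibitem{KL} S.~Kakade and J.~Langford. Approximately optimal approximate reinforcement learning.
\emph{ICML}, 2002.
\bibitem{KV} A.~Kalai and S.~Vempala. Efficient algorithms for online decision problems.
\emph{JCSS} 71, 2005.
\bibitem{Le} K.~L\^e. A stochastic sewing lemma and applications. \emph{Electron.\ J.\ Probab.} 25,
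2020.
\bibitem{LPS} A.~Liu, R.~Paes Leme and J.~Schneider. Optimal contextual pricing and extensions.
\emph{SODA}, 2021.
\bibitem{LV} L.~Lov\'asz and S.~Vempala. The geometry of logconcave functions and sampling
algorithms. \emph{Random Structures Algorithms} 30, 2007.
\bibitem{NR} A.~Ng and S.~Russell. Algorithms for inverse reinforcement learning. \emph{ICML}, 2000.
\bibitem{PPS} R.~Paes Leme, C.~Podimata and J.~Schneider. Corruption-robust contextual search through
density updates. \emph{COLT}, 2022.
\bibitem{Prekopa} A.~Pr\'ekopa. On logarithmic concave measures and functions. \emph{Acta Sci.\
Math.\ (Szeged)} 34, 1973.
\bibitem{Raj20} N.~Rajaraman, L.~Yang, J.~Jiao and K.~Ramchandran. Toward the fundamental limits of
imitation learning. \emph{NeurIPS}, 2020.
\bibitem{Raj21} N.~Rajaraman, Y.~Han, L.~Yang, K.~Ramchandran and J.~Jiao. Provably breaking the
quadratic error compounding barrier in imitation learning, optimally. Preprint, 2021.
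\bibitem{RBZ} N.~Ratliff, J.~A.~Bagnell and M.~Zinkevich. Maximum margin planning. \emph{ICML}, 2006.
\bibitem{SakMMW} S.~Sakaue. Tight regret bound for online inverse linear optimization via multiscale
matrix weights. arXiv:2609.26978, 2026.
\bibitem{SakSmall} S.~Sakaue. Minimax-optimal small-loss regret in online convex optimization and
applications to contextual search and online inverse optimization. arXiv:2611.27572, 2026.
\bibitem{SS} U.~Syed and R.~Schapire. A game-theoretic approach to apprenticeship learning.
\emph{NeurIPS}, 2007.
\bibitem{Zhou} Z.~Zhou. Online inverse linear optimization with optimal regret rates and quadratic
overhead per round. arXiv:2612.23967, 2026.
\end{thebibliography}

\end{document}
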